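# ON THE GRADIENT CONSTRAINTS IN OPTIMAL CONTROL BY THE COEFFICIENTS OF QUASILINEAR ELLIPTIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

*We study control by the diagonal leading coefficients $k_1,\dots,k_n$, $n\ge2$, of an elliptic equation with a monotone Lipschitz lower-order term. The coefficients lie between positive constants, and finitely many constant linear combinations of their first derivatives obey prescribed bounds in $L_m$, $m\ge2$. We find all such systems of constraints for which the tracking problem is solvable for all data. The least possible number of constraints is $n-1$. One coefficient may be merely measurable, and an additional constraint may destroy solvability. For $n=3$, a smooth boundary, and bounds on separate partial derivatives in $L_m$, $m>3$, we also find which constraints give a uniform $W_2^2$ estimate for all ellipticity ratios. In particular, for a large ratio, coefficients $k_1(x_2),k_2(x_3),k_3(x_1)$ can produce a state whose gradient is not of locally bounded variation.*

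Problems of control by measurable leading coefficients may have no solution [1]. Tagiyev [2] obtained an optimal control and a uniform $W_2^2$ estimate for a three-dimensional equation with diagonal coefficients by bounding each of the nine derivatives $\partial k_i/\partial x_j$ in $L_{m_i}$, $m_i>3$. We ask which of these bounds are needed, and by which other linear first-order constraints they can be replaced.

Some sufficient conditions are known. Existence follows from a constraint on the divergence of the coefficient matrix, as for the solenoidal controls of [3]. For diagonal matrices this concerns all the derivatives $\partial k_i/\partial x_i$. Second derivatives can be estimated for nondivergence equations with coefficients measurable in two variables [4] or depending on the variables hierarchically [5]. For general nondivergence equations even the $W_1^1$ estimate fails [6], but the coefficients in that example are fitted to the Hessian of the solution point by point.

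Here we prove a necessary and sufficient condition for existence, in every dimension $n\ge2$ and for arbitrary linear first-order constraints with constant coefficients (Theorems 1 and 2). We have not found such a criterion in the literature. Theorems 3 and 4 treat the $W_2^2$ estimate. For the nine constraints of [2] the answer is as follows.

| Property, required for all data | Necessary and sufficient constraints | Least number |
|---|---|---|
| The tracking problem is solvable | All three $\partial k_i/\partial x_i$ are bounded; or two of them are, and **no** derivative of the third coefficient is constrained | 2 |
| The set of states is compact in $W_2^1$ | All three $\partial k_i/\partial x_i$ are bounded | 3 |
| The $W_2^2$ estimate holds (smooth boundary, large ellipticity ratios) | All three $\partial k_i/\partial x_i$ are bounded, and so are all three $\partial k_i/\partial x_j$ for some $j$ | 5 |

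Finally, for a linear equation and a linear criterion, we show that the unconstrained coefficient can be chosen two-valued (Theorem 5).

## 1. Statement of the problem

Let $\Omega\subset R^n$, $n\ge2$, be a bounded domain with boundary $\Gamma$. We write $D_i=\partial/\partial x_i$, $e_i$ for the coordinate vectors, and $\langle\tau\rangle$ for the mean of a periodic function $\tau$. Constants denoted by $M$ do not depend on the control or on $f_0$.

The state $u=u(\vartheta)$ corresponding to a control $\vartheta=(k,q)$, $k=(k_1,\dots,k_n)$, is defined by

$$-\sum_{i=1}^nD_i\big(k_i(x)D_iu\big)+f(x,u,q(x))=f_0(x),\quad x\in\Omega,\tag{1}$$

$$u=0,\quad x\in\Gamma,\tag{2}$$

where $f_0\in L_2(\Omega)$.

Let $G=[q_0,q_1]$ and $\Pi=\prod_i[\nu_i,\mu_i]$, where $0<\nu_i<\mu_i$, and let $c$ be the centre of $\Pi$. Given real constants $\alpha^s_{ij}$, put

$$\mathcal A_sk=\sum_{i,j}\alpha^s_{ij}D_jk_i,\qquad \mathcal A_s(\xi)\kappa=\sum_{i,j}\alpha^s_{ij}\kappa_i\xi_j\qquad(s=1,\dots,N).$$

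The derivatives are understood as distributions. For given $d_s>0$ and $2\le m_s\le\infty$, the feasible set is

$$V=K\times Q,\qquad K=\{k:\Omega\to\Pi\ \text{measurable}:\ \|\mathcal A_sk\|_{L_{m_s}(\Omega)}\le d_s,\ s=1,\dots,N\},\tag{3}$$

where $Q$ consists of all measurable $q:\Omega\to G$. Problem (1)–(4) is to minimize over $V$ the functional

$$J(\vartheta)=\int_\Omega F(x,u,\nabla u,k)\,dx.\tag{4}$$

The *tracking problem* is the case $F=(u-z(x))^2$, $z\in L_2(\Omega)$. We assume the following.

1) $f$ is a Carathéodory function on $\Omega\times R\times G$, $f(x,0,q)=0$, and
$$0\le[f(x,u,q)-f(x,w,q)](u-w)\le L(u-w)^2 .$$

2) $F(x,u,p,k)$ is a nonnegative Carathéodory function. It does not depend on $q$.

By the theory of monotone operators, (1), (2) has a unique weak solution in $\mathring W_2^1(\Omega)$. Testing the equation with $u$ gives

$$\|u\|_{W_2^1(\Omega)}\le M\|f_0\|_{L_2(\Omega)}.\tag{5}$$

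We denote the set of states by $\mathcal U=\{u(\vartheta):\vartheta\in V\}$.

As in the theory of compensated compactness [7], call $(\kappa,\xi)\in R^n\times R^n$ a *wave* if $\mathcal A_s(\xi)\kappa=0$ for all $s$. For a wave with $\xi\neq0$ and any bounded measurable $\chi$, the operators $\mathcal A_s$ annihilate $\chi(\xi\cdot x)\kappa$.

Call an index $i$ *longitudinal* if $\kappa_i\xi_i\ne0$ for some wave. Call the coefficient $k_i$ *free* if $\alpha^s_{ij}=0$ for all $s,j$. Our criterion is that one of the following conditions holds.

**(A)** No index is longitudinal.

**(B)** Exactly one index $l$ is longitudinal, and $k_l$ is free.

The basic example is given by a set $S$ of pairs of indices and the constraints

$$\|D_jk_i\|_{L_{m_i}(\Omega)}\le d_j^{(i)},\qquad(i,j)\in S.\tag{6}$$

Here $i$ is longitudinal exactly when $(i,i)\notin S$, as one sees by taking $\kappa=\xi=e_i$. In [2], $n=3$ and $S$ contains all nine pairs.

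## 2. Solvability of the problem

We use the following facts on $H$-convergence ([8]; [9, §§1.2, 1.3]). Every sequence of symmetric measurable matrices with $\nu I\le H^r\le\mu I$, $\nu>0$, has a subsequence for which there is a symmetric matrix $H$, with the same bounds, having two properties.

**(H1)** If $w^r\to w$ weakly in $W^1_{2,loc}(\Omega)$ and $\operatorname{div}(H^r\nabla w^r)$ converges strongly in $W^{-1}_{2,loc}(\Omega)$, then $H^r\nabla w^r\to H\nabla w$ weakly in $L_{2,loc}(\Omega)$.

**(H2)** If $H^r\to\overline H$ and $(H^r)^{-1}\to\underline H^{-1}$ weakly-$*$, then $\underline H\le H\le\overline H$ almost everywhere.

The set $K$ is weakly-$*$ compact in $L_\infty$, because the norms in (3) are lower semicontinuous. The first lemma uses the Fourier argument of [7].

**Lemma 1.** *If $i$ is not longitudinal, $k^r\in K$, and $k^r\to\bar k$ weakly-$*$, then $D_ik_i^r\to D_i\bar k_i$ strongly in $W^{-1}_{2,loc}(\Omega)$.*

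**Proof.** If $\xi$ is real and a complex vector $\kappa$ satisfies $\mathcal A_s(\xi)\kappa=0$ for all $s$, then its real and imaginary parts give waves. Hence $\kappa_i\xi_i=0$. By compactness of the unit spheres and homogeneity, for every $\varepsilon>0$,

$$|\kappa_i\xi_i|^2\le\varepsilon|\kappa|^2|\xi|^2+M_\varepsilon\sum_s|\mathcal A_s(\xi)\kappa|^2\qquad(\kappa\in\mathbb C^n,\ \xi\in R^n).$$

Let $\zeta\in C_0^\infty(\Omega)$ and $w^r=\zeta(k^r-\bar k)$. Substitute the Fourier transform of $w^r$ for $\kappa$, divide by $1+|\xi|^2$, and integrate. This gives

$$\|D_iw_i^r\|^2_{W_2^{-1}}\le\varepsilon\|w^r\|^2_{L_2}+M_\varepsilon\sum_s\|\mathcal A_sw^r\|^2_{W_2^{-1}}.$$

The functions $\mathcal A_sw^r$ and $(k_i^r-\bar k_i)D_i\zeta$ are supported in a fixed compact set and tend weakly to zero in $L_2$. They therefore tend strongly to zero in $W_2^{-1}$. Since $\varepsilon$ is arbitrary, $\zeta D_i(k_i^r-\bar k_i)\to0$ in $W_2^{-1}$. ∎

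**Theorem 1.** *If (A) or (B) holds, then $\mathcal U$ is weakly compact in $\mathring W_2^1(\Omega)$. Moreover:*

*a) In case (B), problem (1)–(4) has a solution whenever $F$ is convex in $(p,k)$ and nondecreasing in $k_l$.*

*b) In case (A), $\mathcal U$ is compact in the norm of $W_2^1(\Omega)$, and problem (1)–(4) has a solution whenever $F$ is convex in $k$. If $k^r\in K$ and $k^r\to k$ weakly-$*$, then $u(k^r,q)\to u(k,q)$ in that norm.*

**Proof.** Take $(k^r,q^r)\in V$ with states $u^r$. After passing to a subsequence we may assume that:

- $u^r\to u$ weakly in $\mathring W_2^1$ and strongly in $L_2$;
- $k^r\to\bar k\in K$ weakly-$*$, and each $1/k_i^r$ converges weakly-$*$;
- (H1) and (H2) hold for $H^r=\operatorname{diag}k^r$ and some $H$;
- $f(x,u,q^r)\to\varphi$ weakly in $L_2$.

By condition 1), $f(x,u^r,q^r)$ has the same weak limit $\varphi$. The set $f(x,u(x),G)$ is a compact interval, so it contains $\varphi(x)$ for almost all $x$. Filippov's measurable selection lemma gives $q\in Q$ with $\varphi=f(x,u,q)$. Since $L_2$ is compactly embedded in $W_2^{-1}$, (H1) yields

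$$-\operatorname{div}(H\nabla u)+f(x,u,q)=f_0.$$

We identify $H$ by the uniform field argument of the theory of composites [10]. If $i$ is not longitudinal, Lemma 1 allows us to take $w^r=x_i$ in (H1). Thus $He_i=\bar k_ie_i$. This holds for all indices except at most one, and $H$ is symmetric. Hence $H$ is diagonal, say $H=\operatorname{diag}k$.

In case (A), $k=\bar k$. In case (B), $k$ differs from $\bar k$ only in the free component, and (H2) gives $\nu_l\le k_l\le\bar k_l$. In both cases $k\in K$ and $u=u(k,q)$. This proves weak compactness.

In case (A) we also have

$$\int_\Omega\sum_ik_i^r|D_i(u^r-u)|^2dx=\int_\Omega(f_0-f(x,u^r,q^r))(u^r-u)\,dx-\int_\Omega\sum_i(k_i^rD_iu^r-k_i^rD_iu)D_iu\,dx.$$

The right side tends to zero, because both $k_i^rD_iu^r$ and $k_i^rD_iu$ tend weakly in $L_2$ to $\bar k_iD_iu$. So $u^r\to u$ in $W_2^1$. If $q^r$ does not depend on $r$, we can take $q=q^r$. Uniqueness of the state then gives the last assertion of b).

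Now let the sequence be minimizing. The integral of a nonnegative Carathéodory function is lower semicontinuous when some arguments converge strongly in $L_2$, the others converge weakly in $L_2$, and the function is convex in the latter [11]. Under the assumptions of either a) or b),

$$J(k,q)\le\int_\Omega F(x,u,\nabla u,\bar k)\,dx\le\liminf_{r\to\infty}J(k^r,q^r).$$

Hence $(k,q)$ is optimal. ∎

For the converse we need a case of the classical lamination formula, whose short proof we include. Let $\chi$ be the 2-periodic function equal to $1$ on $(0,1)$ and to $-1$ on $(1,2)$.

**Lemma 2.** *Let $k,a:R^n\to R^n$ be smooth, with $k(x)\pm a(x)\in\Pi$. Let $\xi\ne0$ and $z\in C_0^\infty(\Omega)$. Put*

$$H=\operatorname{diag}k-\frac{(a_i\xi_i\,a_j\xi_j)_{i,j}}{\sum_ik_i\xi_i^2},\qquad\omega=-\frac{\sum_ia_i\xi_iD_iz}{\sum_ik_i\xi_i^2},\qquad f_0=-\operatorname{div}(H\nabla z).\tag{7}$$

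*If $u^r$ solves (1), (2) with $f=0$ and coefficients $k^r=k+\chi(r\xi\cdot x)a$, then*

$$u^r\to z,\qquad\nabla u^r-\nabla z-\omega\chi(r\xi\cdot x)\xi\to0\qquad\text{in }L_2(\Omega).\tag{8}$$

**Proof.** Let $X$ be a periodic primitive of $\chi$, and put $z^r=z+r^{-1}\omega X(r\xi\cdot x)\in\mathring W_2^1$. Since $\chi^2=1$,

$$k_i^rD_iz^r=(H\nabla z)_i+\chi(r\xi\cdot x)\sigma_i+O(1/r),\qquad\sigma_i=a_iD_iz+k_i\omega\xi_i.$$

The choice of $\omega$ gives $\sigma\cdot\xi=0$. Therefore $\operatorname{div}(\chi(r\xi\cdot x)\sigma)=\chi(r\xi\cdot x)\operatorname{div}\sigma$. This tends to zero weakly in $L_2$ and so strongly in $W_2^{-1}$. The energy estimate gives $u^r-z^r\to0$ in $W_2^1$, which implies (8). ∎

**Theorem 2.** *Let $f=0$, and let $\Omega,\nu_i,\mu_i,d_s,m_s$ be any data allowed in Section 1.*

*a) If neither (A) nor (B) holds, there are $f_0,z\in C_0^\infty(\Omega)$ for which the tracking problem has infimum zero and has no solution.*

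*b) If (A) fails, there is $f_0\in C_0^\infty(\Omega)$ for which $\mathcal U$ is not relatively compact in $W_2^1(\Omega)$. For this $f_0$, problem (1)–(4) has no solution for some continuous $F(x,u,p)\geq0$ of quadratic growth.*

**Proof.** a) We shall choose the data of Lemma 2 and a function $\psi\in C_0^\infty(\Omega)$ so that all $k^r$ belong to $K$ and

$$\int_\Omega H\nabla z\cdot\nabla\psi\,dx\ne\int_\Omega\sum_ik_i'D_iz\,D_i\psi\,dx\qquad\text{for every }k'\in K.\tag{9}$$

The left side equals $\int_\Omega f_0\psi\,dx$, so (9) shows that $z\notin\mathcal U$. By (8), $z$ is a limit of states in $L_2$, and a) follows.

*Case 1. Some wave has two nonzero products, say $\kappa_1\xi_1\ne0$ and $\kappa_2\xi_2\ne0$.*

After a translation, $[-3h,3h]^n\subset\Omega$ for some $h>0$. Choose $z\in C_0^\infty(\Omega)$ equal on this cube to a function $g(x_1)$, where $g'=1$ on $[-h,h]$ and $g'=0$ outside $[-2h,2h]$. Choose

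$$\psi=\psi_1(x_1)\psi_2(x_2,\dots,x_n)$$

supported in the cube, with $\psi_1=1$ on $[-2h,2h]$ and $\psi_2=x_2$ on $[-h,h]^{n-1}$. Then $D_iz\,D_i\psi\equiv0$ for every $i$. The right side of (9) is therefore zero.

Take $k=c$ and $a=\varepsilon\zeta\kappa$, where $0\not\equiv\zeta\in C_0^\infty((-h,h)^n)$. Since $(\kappa,\xi)$ is a wave,

$$\mathcal A_sk^r=\varepsilon\chi(r\xi\cdot x)\,\mathcal A_s(\nabla\zeta)\kappa.$$

Thus $k^r\in K$ for all $r$ if $\varepsilon>0$ is small. By (7), the left side of (9) is

$$-\frac{\varepsilon^2\kappa_1\xi_1\kappa_2\xi_2}{\sum_ic_i\xi_i^2}\int_\Omega\zeta^2dx\ne0.$$

*Case 2. Every wave has at most one nonzero product $\kappa_i\xi_i$.*

We shall use up the constraints with a small rapid oscillation. A lamination, which costs nothing in (3), will then amplify this oscillation beyond what any feasible control can reproduce.

At most one coefficient is free, since two free coefficients $k_i,k_j$ would give the wave $\kappa=\xi=e_i+e_j$. As (A) and (B) both fail, some longitudinal index belongs to a coefficient that is not free. Let this index be $1$. Fix a wave with $\kappa_1\xi_1\ne0$, scaled so that $c\pm\kappa$ lie in the interior of $\Pi$. Then $\kappa_i\xi_i=0$ for $i\ne1$.

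Let $E\subset R^n$ be the span of the $e_i$ for which $k_i$ is not free. If $k_i$ is free, then $\xi_i=0$; otherwise $(\kappa+e_i,\xi)$ would fall under Case 1. Hence

$$b=(\xi_1^2,\dots,\xi_n^2)\in E,\qquad b\cdot\kappa=\kappa_1\xi_1^2\ne0.$$

Choose $\eta\in R^n$ with no zero components such that $(\mathcal A_s(\eta)e_i)_s\ne0$ for every $e_i\in E$. This excludes only finitely many proper subspaces. The map $y\mapsto(\mathcal A_s(\eta)y)_s$ is injective on $E$. Indeed, a vector $y$ in its kernel gives a wave $(y,\eta)$, so it has at most one nonzero component. By the choice of $\eta$ it is zero.

Put $\delta_s=d_s|\Omega|^{-1/m_s}$. Then $\max_s|\mathcal A_s(\eta)y|/\delta_s$ is a norm on $E$. Let $v$ maximize $b\cdot y$ on its unit ball, and put $\beta=b\cdot v>0$. The Hahn–Banach theorem gives numbers $w_s$ such that

$$b\cdot y=\sum_sw_s\mathcal A_s(\eta)y,\qquad\sum_s|w_s|\delta_s=\beta.\tag{10}$$

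The first equality holds for all $y\in R^n$, since neither side involves a free component.

Let $\gamma=1+(b\cdot\kappa)^2/(b\cdot c)^2>1$. Choose $\zeta\in C_0^\infty(\Omega)$ and a smooth periodic function $\tau$ such that

$$0\le\zeta\le1,\qquad|\tau'|\le1,\qquad\gamma\,\langle\tau'^2\rangle\int_\Omega\zeta\,dx>|\Omega|.$$

Choose $z\in C_0^\infty(\Omega)$ with $D_iz=b_i/\eta_i$ near $\operatorname{supp}\zeta$. For a large parameter $t$, put

$$k=c+t^{-1}\tau(t\eta\cdot x)v,\qquad a=\kappa,\qquad\psi=-\zeta\,\tau'(t\eta\cdot x).$$

Then $k^r$ takes values in $\Pi$, and $|\mathcal A_sk^r|\le|\mathcal A_s(\eta)v|\le\delta_s$. So $k^r\in K$ for all $r$.

The matrix $H$ in (7) is diagonal and depends only on $\eta\cdot x$. Moreover,

$$\sum_ib_iH_{ii}=b\cdot k-\frac{(b\cdot\kappa)^2}{b\cdot k}.$$

Near $\operatorname{supp}\zeta$ it follows that

$$\operatorname{div}(H\nabla z)=\Big(1+\frac{(b\cdot\kappa)^2}{(b\cdot k)^2}\Big)\beta\,\tau'(t\eta\cdot x).$$

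Consequently,

$$\lim_{t\to\infty}\int_\Omega H\nabla z\cdot\nabla\psi\,dx=\beta\gamma\,\langle\tau'^2\rangle\int_\Omega\zeta\,dx>\beta|\Omega|.\tag{11}$$

We now bound the right side of (9) uniformly in $k'\in K$. Fix $\varphi\in C_0^\infty(\Omega)$. With $\tau$ and $\tau'$ evaluated at $t\eta\cdot x$, integration by parts gives

$$t\int_\Omega\varphi\tau'\,\mathcal A_s(\eta)k'\,dx=-\int_\Omega\tau\big(\varphi\,\mathcal A_sk'+\mathcal A_s(\nabla\varphi)k'\big)dx=O(1).$$

By injectivity on $E$, every component of $k'$ that is not free is a fixed linear combination of the $\mathcal A_s(\eta)k'$. Hence

$$\int_\Omega k_i'\varphi\,\tau'(t\eta\cdot x)\,dx=O(1/t)\qquad(e_i\in E).\tag{12}$$

Next,

$$\int_\Omega\sum_ik_i'D_iz\,D_i\psi\,dx+\sum_sw_s\int_\Omega\psi\,\mathcal A_sk'\,dx=\int_\Omega\Big[\sum_i\frac{b_i}{\eta_i}k_i'D_i\psi-\sum_sw_s\mathcal A_s(\nabla\psi)k'\Big]dx.$$

Substitute $\nabla\psi=-t\zeta\tau''\eta-\tau'\nabla\zeta$ on the right. The terms with the factor $t$ cancel by (10), and the other terms are $O(1/t)$ by (12). Since $|\psi|\le1$ and $\|\mathcal A_sk'\|_{L_1}\le\delta_s|\Omega|$, we obtain

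$$\sup_{k'\in K}\int_\Omega\sum_ik_i'D_iz\,D_i\psi\,dx\le\beta|\Omega|+O(1/t).$$

Together with (11), this proves (9) for large $t$.

b) Take a wave with some $\kappa_i\xi_i\ne0$ and $c\pm\kappa\in\Pi$. Apply Lemma 2 with $k=c$, $a=\kappa$ and any nonzero $z\in C_0^\infty(\Omega)$. Then $k^r\in K$ and $\omega\not\equiv0$. By (8), no subsequence of $u^r$ converges in $W_2^1$. For

$$F=(u-z(x))^2+\big(|p-\nabla z(x)|-|\omega(x)\xi|\big)^2,$$

relation (8) gives $\inf J=0$. The equality $J=0$ would force $u=z$ and then $\omega\equiv0$, which is false. ∎

**Corollary 1.** *The tracking problem is solvable for all $f,f_0,z$ if and only if (A) or (B) holds. The set $\mathcal U$ is compact in $W_2^1(\Omega)$ for all $f,f_0$ if and only if (A) holds. The least numbers $N$ of constraints giving these properties are $n-1$ and $n$, respectively.*

**Proof.** Only the last assertion remains. For $\xi=(1,\dots,1)$, the vectors $\kappa$ forming waves fill a subspace of dimension at least $n-N$. Hence at least $n-N$ indices are longitudinal. The resulting bounds on $N$ are attained by constraining $D_ik_i$ for $i\ge2$ and for all $i$, respectively. ∎

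**Remark 1.** For $n=3$, bounds on $D_2k_2$ and $D_3k_3$ alone make every tracking problem solvable. If a bound on $D_2k_1$ is added, however large or small its positive constant, some tracking problem becomes unsolvable.

## 3. Estimate of the second derivatives of the state

In this section $n=3$, and the constraints are (6) with $3<m_i<\infty$. The next proof adapts the classical integration by parts behind the second basic inequality [12]. For nondivergence equations in the whole space, compare [4].

**Theorem 3.** *Let $\Gamma\in C^\infty$. Suppose that $S$ contains all pairs $(i,i)$ and, for some $j$, all pairs $(i,j)$. Then every state belongs to $W_2^2(\Omega)$ and*

$$\|u\|_{W_2^2(\Omega)}\le M\|f_0\|_{L_2(\Omega)}.\tag{13}$$

**Proof.** We may take $j=3$. Put $m=\min m_i$ and $g=f_0-f(x,u,q)$. By (5), $\|g\|_{L_2}\le M\|f_0\|_{L_2}$. It therefore suffices to treat the linear equation with right side $g$.

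First let $k$ and $g$, and hence $u$, be smooth on $\overline\Omega$. Subscripts of $u$ denote derivatives. Put

$$X=\|\nabla^2u\|_{L_2(\Omega)},\qquad Y=\|\nabla u\|_{L_{2m/(m-2)}(\Omega)}+\|\nabla u\|_{L_2(\Gamma)}.$$

Since $2m/(m-2)<6$, compactness of the embedding and of the trace gives $Y\le\varepsilon X+M_\varepsilon\|g\|_{L_2}$ for every $\varepsilon>0$.

Multiply the identity

$$2(u_{ii}u_{jj}-u_{ij}^2)=D_i(u_iu_{jj}-u_ju_{ij})+D_j(u_ju_{ii}-u_iu_{ij})$$

by a smooth function $a$ and integrate by parts. The boundary integrand is $a(u_iTu_j-u_jTu_i)$, where $\mathbf n$ is the outer normal and $T=\mathbf n_iD_j-\mathbf n_jD_i$ is tangential. On $\Gamma$ the gradient of $u$ is parallel to $\mathbf n$, so this integrand equals $a|\nabla u|^2(\mathbf n_iT\mathbf n_j-\mathbf n_jT\mathbf n_i)$. Thus

$$\Big|\int_\Omega a(u_{ii}u_{jj}-u_{ij}^2)\,dx\Big|\le M(XY+Y^2),\tag{14}$$

where $M$ depends on $a$ only through $\|a\|_{L_\infty}$, $\|D_ia\|_{L_m}$ and $\|D_ja\|_{L_m}$.

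The function $h=\sum_ik_iu_{ii}=-g-\sum_i(D_ik_i)u_i$ satisfies $\|h\|_{L_2}\le\|g\|_{L_2}+MY$. Multiply $h$ by $u_{33}$ and use (14) with $a=k_i$ and $j=3$, for $i=1,2$. We obtain

$$\sum_{i=1}^3\|u_{i3}\|_{L_2}^2\le M\big(\|g\|_{L_2}^2+XY+Y^2\big).$$

Next integrate the identity

$$\frac{(h-k_3u_{33})^2}{k_1k_2}=\frac{k_1}{k_2}u_{11}^2+\frac{k_2}{k_1}u_{22}^2+2u_{11}u_{22}$$

and use (14) with $a=1$. This gives the same bound for $u_{11}$, $u_{22}$ and $u_{12}$. Hence $X^2\le M(\|g\|^2_{L_2}+XY+Y^2)$. Taking $\varepsilon$ small yields $X\le M\|g\|_{L_2}$.

For general $k\in K$, translate $k$ locally towards the interior, mollify, and combine the results with a fixed partition of unity. This produces smooth $k^r:\overline\Omega\to\Pi$ such that $k^r\to k$ almost everywhere and $\|D_jk_i^r\|_{L_m}\le M$ for $(i,j)\in S$. Approximate $g$ in $L_2$ by smooth functions. The corresponding solutions converge to $u$ in $W_2^1$ by the energy estimate, and the bound passes to the limit. ∎

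We now show that the constraints on $D_ik_i$ are not enough. Consider the two sets of pairs

$$\mathcal E_1=\{(1,2),(2,3),(3,1)\},\qquad\mathcal E_2=\{(1,2),(1,3),(2,1)\}.$$

Fix one of them and call it $\mathcal E$. Let $K_0$ consist of the measurable $k:R^3\to\Pi$ such that $k_i$ depends only on the variables $x_j$ with $(i,j)\in\mathcal E$. Thus $k$ has the form

$$\big(k_1(x_2),\,k_2(x_3),\,k_3(x_1)\big)\qquad\text{or}\qquad\big(k_1(x_2,x_3),\,k_2(x_1),\,\mathrm{const}\big).$$

The set $K_0$ is weakly-$*$ compact. Since $D_ik_i=0$ on it, Theorem 1 b) applies to its elements.

**Theorem 4.** *There is an absolute constant $\Lambda$ with the following property. Let $\mu_i/\nu_i\ge\Lambda$ for $i=1,2,3$. Then for every $f$ satisfying 1), every $q\in Q$, and every nonzero $f_0\in L_2(\Omega)$, there is $k\in K_0$ such that $\nabla u(k,q)\notin BV_{loc}(\Omega)$. In particular, $u(k,q)\notin W^2_{1,loc}(\Omega)$.*

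Repeated lamination is a known way to disprove $L_1$ estimates [13], [6]. The difficulty here is that a coefficient cannot be adapted to the solution, or even to the other coefficients. We use a fixed order of laminations in which two different branches return the coefficients to their initial values.

Fix $\lambda>1$ and put $\theta=1/(1+\lambda)$. Let $\sigma$ be 1-periodic, equal to $\lambda$ on $(0,\theta)$ and to $\lambda^{-1}$ on $(\theta,1)$. Then $\langle\sigma\rangle=1$.

For $k\in K_0$ and $(i,j)\in\mathcal E$, the *splitting* $k^r$ is obtained by multiplying $k_i$ by $\sigma(rx_j)$ wherever $\lambda\nu_i\le k_i\le\mu_i/\lambda$. Nothing else is changed. Then $k^r\in K_0$ and $k^r\to k$ weakly-$*$. By Theorem 1 b), the states satisfy $u^r\to u$ in $W_2^1$.

Suppose that $k$ is constant on an open set $O\subset\Omega$. Then $u\in W^2_{2,loc}(O)$. Let $P$ be the column with entries $P_s=k_sD_s^2u$, and for a row vector $w$ put

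$$\Phi(k,O,w)=\int_O|wP|\,dx\in[0,\infty].$$

Let $O_r^+$ and $O_r^-$ be the open subsets of $O$ on which the fractional part of $rx_j$ lies in $(0,\theta)$ and in $(\theta,1)$, respectively. Finally, define matrices by

$$E_{ij}P=P_i(e_i-e_j),\qquad T_{ij}^+=\theta\big(I+(\lambda-1)E_{ij}\big),\qquad T_{ij}^-=(1-\theta)\big(I+(\lambda^{-1}-1)E_{ij}\big).$$

**Lemma 3.** *If $k$ is constant on $O$ and $\lambda\nu_i\le k_i\le\mu_i/\lambda$ there, then*

$$\liminf_{r\to\infty}\Phi(k^r,O_r^\pm,w)\ge\Phi(k,O,wT_{ij}^\pm).$$

**Proof.** Let $\varphi\in C_0^\infty(O)$ with $|\varphi|\le1$. Let $\beta$ be the 1-periodic extension of a function in $C_0^\infty(0,\theta)$ with $0\le\beta\le1$. Then $\varphi^r=\varphi\,\beta(rx_j)\in C_0^\infty(O_r^+)$. For $s\ne j$, strong convergence of the gradients gives

$$\int\varphi^rD_s^2u^r\,dx=-\int\beta(rx_j)D_s\varphi\,D_su^r\,dx\to\langle\beta\rangle\int\varphi D_s^2u\,dx.$$

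The remaining component is determined by the equation $P_1^r+P_2^r+P_3^r=f(x,u^r,q)-f_0$, whose right side converges in $L_2$. Since $k_i^r=\lambda k_i$ on $O_r^+$, we get

$$\int\varphi^rP^r\,dx\to\langle\beta\rangle\int\varphi\,\big(I+(\lambda-1)E_{ij}\big)P\,dx.$$

Multiply by $w$, take the supremum over $\varphi$, and let $\langle\beta\rangle\to\theta$. For the other sign, use the interval $(\theta,1)$ and the factor $\lambda^{-1}$. ∎

**Proof of Theorem 4.** *Step 1. Two branches.* We use the following sequence of splittings and two sequences of signs.

| Set | Splittings, in order | First signs | Second signs |
|---|---|---|---|
| $\mathcal E_1$ | $(1,2),(2,3),(3,1),(2,3),(1,2),(3,1)$ | $+\,+\,+\,-\,-\,-$ | $+\,+\,-\,-\,-\,+$ |
| $\mathcal E_2$ | $(1,3),(2,1),(1,2),(2,1)$ | $+\,-\,-\,+$ | $-\,-\,+\,+$ |

Along either sequence of signs, every coefficient that is split is multiplied once by $\lambda$ and once by $\lambda^{-1}$. Let $R$ and $R'$ be the corresponding products of the matrices $T_{ij}^\pm$, with the first splitting as the rightmost factor.

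As $\lambda\to\infty$, we have $T_{ij}^+\to E_{ij}$ and $T_{ij}^-\to I-E_{ij}$. The latter matrix adds the $i$-th entry to the $j$-th and replaces the $i$-th by zero. For $\mathcal E_1$, the successive limiting images of $P$ along the two branches are $P_1$ times

$$e_1-e_2,\quad e_3-e_2,\quad e_3-e_1,\quad e_3-e_1,\quad e_3-e_2,\quad e_1-e_2;$$

$$e_1-e_2,\quad e_3-e_2,\quad e_1-e_2,\quad e_1-e_3,\quad e_2-e_3,\quad e_1-e_3.$$

For $\mathcal E_2$ they are

$$P_1(e_1-e_3),\quad P_1(e_1-e_3),\quad P_1(e_2-e_3),\quad P_1(e_2-e_1);$$

$$(0,P_2,P_1+P_3),\quad(P_2,0,P_1+P_3),\quad P_2(e_1-e_2),\quad P_2(e_1-e_2).$$

Thus $R+R'$ tends to the rank-one map

$$P\mapsto P_1(2e_1-e_2-e_3)\qquad\text{or}\qquad P\mapsto(P_2-P_1)(e_1-e_2).$$

The first has the simple eigenvalue $2$ with left eigenvector $(1,0,0)$. The second has the simple eigenvalue $-2$ with left eigenvector $(1,-1,0)$. We can therefore fix $\lambda$ so large that, in both cases, there are a real number $\rho$ and a real row $w$ with

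$$w(R+R')=\rho w,\qquad|\rho|>3/2,\qquad w_1\ne w_2.\tag{15}$$

Set $\Lambda=\lambda^6$.

*Step 2. The initial control.* Start with the constants $k_i^{(0)}=\lambda^3\nu_i$. The corresponding state satisfies $D_1^2u\not\equiv0$. Otherwise $\int_\Omega(D_1u)^2dx=0$, which would give $u=0$ and $f_0=0$. Choose a ball $B\Subset\Omega$ on which $P_1\not\equiv0$. Since

$$w\big(\theta^{-1}T_{12}^+-(1-\theta)^{-1}T_{12}^-\big)P=(\lambda-\lambda^{-1})(w_1-w_2)P_1,$$

at least one of the numbers $\Phi(k^{(0)},B,wT_{12}^\pm)$ is positive.

By Lemma 3, one splitting gives $k^{(1)}\in K_0$ and an open set $O_1\subset B$ such that $k^{(1)}$ equals a constant vector $y$ on $O_1$ and $\Phi(k^{(1)},O_1,w)>\gamma$ for some $\gamma>0$. Here $\lambda^2\nu_i\le y_i\le\lambda^4\nu_i$.

*Step 3. Iteration.* Suppose that $k^{(t)}=y$ on an open set $O_t\subset B$ and

$$\Phi(k^{(t)},O_t,w)>\gamma(3/2)^{t-1}.\tag{16}$$

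Perform the splittings of Step 1, choosing each frequency after the preceding ones. Call the result $k^{(t+1)}$. The two sequences of signs select disjoint open subsets $O',O''\subset O_t$, and $k^{(t+1)}=y$ on both.

Along these branches the $i$-th coefficient stays in $[\lambda\nu_i,\lambda^5\nu_i]$, so Lemma 3 applies at every splitting. Use it with the row obtained by multiplying $w$ by the matrices of the later splittings. For sufficiently large frequencies, $\Phi(k^{(t+1)},O'\cup O'',w)$ then exceeds any prescribed number smaller than

$$\Phi(k^{(t)},O_t,wR)+\Phi(k^{(t)},O_t,wR').$$

By (15) and the triangle inequality, this sum is at least $|\rho|\,\Phi(k^{(t)},O_t,w)$. We obtain (16) for $t+1$, with $O_{t+1}=O'\cup O''$.

*Step 4. Passage to the limit.* Put $\mathcal D=\sum_iw_iy_iD_i^2$ and $u^{(t)}=u(k^{(t)},q)$. By (16), there is $\varphi_t\in C_0^\infty(O_t)$ such that

$$|\varphi_t|\le1,\qquad\int u^{(t)}\mathcal D\varphi_t\,dx>\gamma(3/2)^{t-1}.$$

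Choose $\varphi_t$ before constructing $k^{(t+1)}$. A splitting of high frequency changes the state arbitrarily little, so in Step 3 we may also require

$$\|u^{(t+1)}-u^{(t)}\|_{L_2}\le2^{-t}\Big(1+\max_{s\le t}\|\mathcal D\varphi_s\|_{L_2}\Big)^{-1}.$$

Then $u^{(t)}$ converges in $L_2$ to a function $u$ satisfying

$$\int u\,\mathcal D\varphi_t\,dx\ge\gamma(3/2)^{t-1}-1\qquad\text{for all }t.$$

Thus $\mathcal Du$ is not a finite measure on $B$, and $\nabla u\notin BV(B)$. If $k\in K_0$ is a weak-$*$ limit point of $k^{(t)}$, then $u=u(k,q)$ by Theorem 1 b). ∎

**Corollary 2.** *Let $\Gamma\in C^\infty$ and $\mu_i/\nu_i\ge\Lambda$ for all $i$. Estimate (13) holds for all $f$, $f_0$ and $\vartheta\in V$ if and only if $S$ satisfies the assumption of Theorem 3.*

**Proof.** Sufficiency is Theorem 3. Conversely, (13) makes $\mathcal U$ relatively compact in $W_2^1$. By Theorem 2 b), $S$ contains all pairs $(i,i)$.

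Suppose that for each $j$ there is $\pi(j)\ne j$ with $(\pi(j),j)\notin S$. Either $\pi$ is a cyclic permutation, or it interchanges two indices and sends the third to one of them. After renumbering, the pairs $(\pi(j),j)$ form $\mathcal E_1$ or $\mathcal E_2$. All constrained derivatives vanish on the corresponding $K_0$, so its elements are feasible. Theorem 4 then contradicts (13). ∎

**Remark 2.** We have not determined the least $\Lambda$. Some restriction on the ratios in Theorem 4 is necessary. For $k\in K_0$ the operator is also in nondivergence form, and if $\max\mu_i<4\min\nu_i$, the Cordes condition gives an interior $W_2^2$ estimate (see the introduction of [6]).

## 4. Necessary optimality condition and two-valued optimal controls

We return to $n\ge2$ and the general constraints (3). Let (B) hold, let $f(x,u,q)=f_1(x,q)u$ with $0\le f_1\le L$, and replace (4) by

$$J(\vartheta)=\int_\Omega g\,u(\vartheta)\,dx,\qquad g\in L_2(\Omega).$$

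The adjoint state $\psi=\psi(\vartheta)$ is the solution of (1), (2) with $g$ in place of $f_0$.

**Theorem 5.** *Under these assumptions every optimal control satisfies, almost everywhere,*

$$k_l=\mu_l\ \text{ where }D_lu\,D_l\psi>0,\qquad k_l=\nu_l\ \text{ where }D_lu\,D_l\psi<0.\tag{17}$$

*Moreover, there is an optimal control whose coefficient $k_l$ takes only the values $\nu_l$ and $\mu_l$.*

**Proof.** By Theorem 1, $\mathcal U$ is compact in $L_2$, so an optimal control $\vartheta$ exists. Let $\vartheta'$ be obtained from it by replacing $k_l$ with any measurable $k_l':\Omega\to[\nu_l,\mu_l]$. This control is feasible because $k_l$ is free. Test the equation for $\psi$ with $u$ and $u(\vartheta')$, and test the two state equations with $\psi$. This gives

$$J(\vartheta')-J(\vartheta)=-\int_\Omega(k_l'-k_l)\,D_lu(\vartheta')\,D_l\psi\,dx.\tag{18}$$

Apply (18) to $k_l+\varepsilon(k_l'-k_l)$, divide by $\varepsilon$, and let $\varepsilon\to+0$. The states converge in $W_2^1$ by the energy estimate. Hence

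$$\int_\Omega(k_l'-k_l)\,D_lu\,D_l\psi\,dx\le0$$

for every $k_l'$, which is (17).

Now replace $k_l$ by $\nu_l$ on the set where $D_lu=0$. The state does not change, so the new control is optimal. Denote it again by $\vartheta$, and let $\psi$ be its adjoint state. On the set $Z=\{\nu_l<k_l<\mu_l\}$ we now have $D_lu\ne0$. By (17), $D_l\psi=0$ almost everywhere on $Z$. Formula (18) shows that replacing $k_l$ by $\nu_l$ on $Z$ does not change $J$. The resulting control has the required form. ∎
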